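# A SHORT PROOF OF ROBUST STABILIZATION OF MINIMUM-PHASE LINEAR PLANTS BY FILTERED FINITE DIFFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The paper gives a short proof of the stabilization theorem of Furtat and Nekhoroshikh for a controller built from a low-pass filter and finite differences. The plants have one input and one output, are minimum phase, and have a known relative degree, a positive high-frequency gain and coefficients in a compact set. The disturbance and the measurement noise are bounded. For a large gain and sufficiently small delay and filter time constants, all signals stay bounded, and any prescribed accuracy above the level of the filtered noise is reached. This restriction on the accuracy cannot be removed in general. The proof is a single small-gain estimate for the output.

## 1. INTRODUCTION

An uncertain minimum-phase plant can be stabilized by high-gain feedback of its output and the output's derivatives. When only a noisy output is measured, the derivatives must be approximated, and one has to show that the loop survives the approximation.

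In (Ilchmann and Sangwin, 2004) finite differences were justified for relative degree at most two. Arbitrary relative degree was treated in (French et al., 2009) through the gap metric, and in (Selivanov and Fridman, 2018) through Lyapunov–Krasovskii functionals. In (Karafyllis, 2008) nonlinear plants and measurement errors were covered. That argument combines a differentiation lemma, an estimate for a chain of integrators, a rescaling of time and a small-gain step for the zero dynamics. Filtered derivatives without delays were studied in (Marchi et al., 2022). These approaches start from a stable loop with exact derivatives and then perturb it.

In (Furtat and Nekhoroshikh, 2016), called the source below, a low-pass filter of arbitrary order is placed before the finite differences. Its main result, Theorem 3, asserts that a suitable gain and delay ensure an ultimate bound on the output. The argument uses an augmented state, two cases for the filter order and a Lyapunov–Krasovskii functional. The subject was continued in (Furtat et al., 2021), whose full text was not available for comparison.

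The present paper proves that theorem for the same plants and the same controller. Compared with the source, the proof

1) handles the uncertainty, the filter and the differences in one scalar inequality, with no Lyapunov functional, no cases and no prior analysis of the loop with exact derivatives;

2) needs no derivatives of the noise;

3) gives an explicit bound, uniform over the plants, which can be brought arbitrarily close to the level of the filtered noise.

If the source's statement is read as promising every accuracy under every bounded smooth noise, it is false (Remark 1). We prove the ultimate bound at which its proof aims, and every prescribed accuracy above the noise level.

The ingredients are known. Writing the inverse of a minimum-phase plant of relative degree one as a differentiator plus a stable term is a standard high-gain device (Logemann and Owens, 1987). The convolution norm and the small-gain argument are classical (Desoer and Vidyasagar, 1975). Small delays and lags were treated together as approximate identities in (Georgiou and Smith, 1989). For finite differences, the error kernel in our Lemma is that of (Selivanov and Fridman, 2018). What is offered here is their combination into one step.

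Section 2 fixes the assumptions. Section 3 describes the filter and proves the only lemma. Section 4 contains the theorem and its proof. An example and a summary follow in Sections 5 and 6.

## 2. PROBLEM STATEMENT

The plant is

$$Q(p)z(t)=kR(p)u(t)+f(t),\qquad y(t)=z(t)+w(t),\qquad t\ge0, \tag{1}$$

where $p=d/dt$, $\deg Q=n$, $\deg R=m$ and $\gamma=n-m\ge1$. The disturbance $f$ and the noise $w$ are bounded and Lebesgue measurable. The controller has access only to $y$.

The number $k$ and the coefficients of $Q$ and $R$ range over a compact set $\Xi$. Throughout $\Xi$, the polynomial $R$ is Hurwitz, and $k$ and the leading coefficients of $Q$ and $R$ are positive. The sign convention for the leading coefficients is implicit in the source. As usual, (1) stands for its observable realization

$$\dot x=Ax+b_1u+b_2f,\qquad z=Cx,\qquad x\in\mathbb R^n,$$

with arbitrary $x(0)$.

Write $|v|_*=\limsup_{t\to\infty}|v(t)|$. The control goal is

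$$|z|_*<\delta_1. \tag{2}$$

## 3. HIGH-FREQUENCY FILTER AS AN AVERAGE

The filter of the source is the cascade

$$\mu\sigma_j\dot\xi_j=\xi_{j-1}-\xi_j,\quad j=1,\dots,r,\qquad \xi_0=y,\qquad \hat y=\xi_r, \tag{3}$$

where $\sigma_j>0$ and $\mu>0$ is a small parameter. We allow any initial state. The transfer function of (3) is

$$\Phi=\prod_{j=1}^r\frac1{\mu\sigma_jp+1}.$$

Transfer functions will always act with zero initial data. Call an operator $K$ *stable* if

$$(Kv)(t)=\int_{[0,t]}v(t-\theta)\,\kappa(d\theta)$$

for a finite real or complex measure $\kappa$ on $[0,\infty)$. Let $\|K\|$ be the total variation of $\kappa$. For example, a proper rational function with Hurwitz denominator is stable. Its norm is the modulus of its direct term plus the $L^1$ norm of the rest of its impulse response.

Stable operators commute, $\|K_1K_2\|\le\|K_1\|\|K_2\|$, and

$$\sup_{[0,t]}|Kv|\le\|K\|\sup_{[0,t]}|v|,\qquad\quad |Kv|_*\le\|K\|\,|v|_*\ \text{ for bounded }v. \tag{4}$$

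For the second inequality, split the integral at $\theta=t/2$. The part with $\theta>t/2$ tends to zero.

Call $K$ an *average* if $\kappa$ is a probability measure, and call $\ell(K)=\int\theta\,\kappa(d\theta)$ its *lag*. An average has norm one. A product of averages is an average, and the lags add. We need two examples:

- $1/(Tp+1)$, with $T>0$, has density $T^{-1}e^{-\theta/T}$ and lag $T$;
- $M=(1-e^{-hp})/(hp)$, with $h>0$, has the uniform density on $[0,h]$ and lag $h/2$.

In particular, $\Phi$ is an average with lag $\mu\sum_j\sigma_j$, and $|\Phi w|_*\le|w|_*$.

*Lemma.* Let $S=1/(Tp+1)$ with $T>0$, and let $K$ be an average with finite lag. Then

$$\|S(1-K)\|\le 2\ell(K)/T.$$

*Proof of Lemma.* Since $pS=(1-S)/T$, we have

$$S(1-K)=\frac{1-S}{T}\cdot\frac{1-K}{p}.$$

The first factor has norm at most $2/T$. The second has the nonnegative impulse response $1-\kappa([0,\theta])=\kappa((\theta,\infty))$, whose integral is $\ell(K)$. This proves the Lemma.

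## 4. ANALYSIS OF CONTROL SYSTEM

Fix any Hurwitz polynomial $D(\lambda)=\sum_{i=0}^{\gamma-1}d_i\lambda^i$ with positive coefficients. The control law, equation (23) of the source, is

$$u=-\alpha\sum_{i=0}^{\gamma-1}d_i\Delta^i\hat y,\qquad (\Delta v)(t)=\frac{v(t)-v(t-h)}h, \tag{5}$$

where $\alpha,h>0$. The history of $\hat y$ before $t=0$ may be any bounded measurable function.

Because $\deg(RD)=n-1$, polynomial division gives

$$\frac{Q}{kRD}=ap+H, \tag{6}$$

where $a>0$ and $H$ is proper with the Hurwitz denominator $RD$. Put $W=1/(kRD)$ and $D_i=d_ip^i/D$, so that $\sum_iD_i=1$. Define

$$c_1=\sup_\Xi\|H\|,\qquad c_2=\frac{2}{\min_\Xi a}\sum_{i=0}^{\gamma-1}\|D_i\|,\qquad c_3=\sup_\Xi\|W\|.$$

These constants depend only on $\Xi$ and $D$, and they are finite. Indeed, by compactness $\min_\Xi a>0$, and the roots $\lambda$ of $RD$ stay in a compact subset of the open left half-plane. Each of $H$, $W$, $D_i$ is a linear combination, with bounded coefficients, of products of at most $n-1$ factors $1/(p-\lambda)$ or $p/(p-\lambda)=1+\lambda/(p-\lambda)$. Finally, $\|1/(p-\lambda)\|=1/|\operatorname{Re}\lambda|$.

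Set

$$\tau=\mu\sum_{j=1}^r\sigma_j+\frac{(\gamma-1)h}2,\qquad \rho=\frac{c_1}\alpha+c_2\alpha\tau.$$

*Theorem.* Let the assumptions of Section 2 hold.

(i) Suppose that $\rho<1$. Then, for every plant in $\Xi$ and all initial data, the signals $x$, $\xi$, $u$ of the loop (1), (3), (5) are bounded, and

$$|z|_*\le\frac1{1-\rho}\left(\frac{c_3}{\alpha}|f|_*+(1+\rho)|\Phi w|_*\right). \tag{7}$$

(ii) For any $\bar f\ge0$ and $\delta_1>\delta_2\ge0$ there is $\alpha_0$ with the following property. If $\alpha\ge\alpha_0$ and $h,\mu$ are so small that $\tau\le\alpha^{-2}$, then $\rho<1$, and goal (2) holds for every plant in $\Xi$ and all initial data whenever $|f|_*\le\bar f$ and $|\Phi w|_*\le\delta_2$. The last condition holds, in particular, if $|w|_*\le\delta_2$.

*Proof of Theorem.* The loop is a linear retarded system with bounded inputs. Its solution therefore exists for all $t\ge0$, is continuous and grows at most exponentially. We may thus take Laplace transforms, keeping the same letters.

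Since $\Delta=pM$, equations (1), (3) and (5) become

$$Qz=kRu+f+P,\qquad u=-\alpha DV\Phi(z+w)+u_0,\qquad V=\sum_{i=0}^{\gamma-1}D_iM^i.$$

Here $P$ is a polynomial of degree less than $n$ determined by $x(0)$. The signal $u_0$ is the response of the controller to its own initial data, so it is bounded and tends to zero.

Substitute for $u$, divide by $kRD$, use (6), and add $(\alpha-H)z$ to both sides:

$$(ap+\alpha)z=\alpha(1-V\Phi)z-Hz+Wf-\alpha V\Phi w+D^{-1}u_0+WP.$$

With the average $S=\alpha/(ap+\alpha)$, this reads

$$z=Lz+g,\qquad L=S(1-V\Phi)-\frac{SH}\alpha,\qquad g=\frac{SW}{\alpha}f-SV\Phi w+z_0, \tag{8}$$

where $z_0=\alpha^{-1}(SD^{-1}u_0+SWP)$. The signal $z_0$ is bounded and tends to zero, because $SD^{-1}$ is stable and $SWP$ is strictly proper with Hurwitz denominator. Hence $g$ is bounded.

Each $M^i\Phi$ with $i\le\gamma-1$ is an average with lag at most $\tau$. Using $\sum_iD_i=1$ and the Lemma with $T=a/\alpha$, we get

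$$\|S(1-V\Phi)\|=\Big\|\sum_iD_i\,S(1-M^i\Phi)\Big\|\le c_2\alpha\tau.$$

The same estimate holds with $\Phi$ omitted. Consequently

$$\|L\|\le\rho,\qquad \|SV\|\le\|S\|+\|S(1-V)\|\le1+\rho. \tag{9}$$

By (8), (9) and the first inequality in (4), $(1-\rho)\max_{[0,t]}|z|\le\sup|g|$ for every $t$. So $z$ is bounded. The second inequality in (4) now gives

$$|z|_*\le\rho|z|_*+\frac{c_3}\alpha|f|_*+(1+\rho)|\Phi w|_*,$$

which is (7).

As $y=z+w$ is bounded, so are $\xi$ and $u$, by (3) and (5). By observability there is $N$ with $A-NC$ Hurwitz. Then $\dot x=(A-NC)x+Nz+b_1u+b_2f$ shows that $x$ is bounded. This gives (i).

If $\tau\le\alpha^{-2}$, then $\rho\le(c_1+c_2)/\alpha$. Under the hypotheses of (ii), the right side of (7) is therefore at most $\delta_2+O(1/\alpha)$, with a constant depending only on $c_1,c_2,c_3,\bar f,\delta_2$. For large $\alpha$ this is less than $\delta_1$. This proves the Theorem.

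*Corollary.* Let the assumptions of Section 2 hold, and let $\delta_1>0$ and $\bar f,\bar w\ge0$ be arbitrary. There are $\alpha,h,\mu,\omega_0>0$ such that (2) holds for every plant in $\Xi$ and all initial data whenever $|f|_*\le\bar f$ and

$$w(t)=\sum_{i=1}^{\nu}w_i\sin(\omega_it+\varphi_i),\qquad \sum_i|w_i|\le\bar w,\qquad \omega_i\ge\omega_0.$$

*Proof of Corollary.* Fix $\alpha,h,\mu$ by part (ii) with $\delta_2=\delta_1/2$. The steady-state response of $\Phi$ to sinusoids gives

$$|\Phi w|_*\le\bar w\prod_{j=1}^r(1+\omega_0^2\mu^2\sigma_j^2)^{-1/2}. \tag{10}$$

The right side is at most $\delta_2$ for large $\omega_0$. This proves the Corollary.

*Remark 1.* Theorem 3 of the source claims (2) for some $\alpha$ and $h$, with $\mu$ sufficiently small. Its proof ends with a value of $\delta_1$ that depends on bounds for $f$, $w$ and derivatives of $w$. The Theorem above gives this conclusion without the derivatives.

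Some relation between $\delta_1$ and the noise is unavoidable. For any plant and any $\omega\ge0$, take

$$w=\delta_2\cos\omega t,\qquad f=-Q(p)w.$$

Both signals are bounded together with all their derivatives. For every $\alpha,h,\mu$ the loop has the solution $z=-w$, $y=0$, $\xi=0$, $u=0$, for which $|z|_*=\delta_2$. The case $\omega=0$ shows that the condition $\delta_1>\delta_2$ in (ii) is sharp whenever $\bar f\ge|Q(0)|\delta_2$ for some plant in $\Xi$.

*Remark 2.* The Lyapunov equation in the source requires the loop to be stable after its delayed terms are deleted. Deleting them from (5) leaves $u=-\alpha D(1/h)\hat y$. For the double integrator, the characteristic polynomial is then

$$\lambda^2\prod_j(\mu\sigma_j\lambda+1)+\alpha D(1/h).$$

It has no linear term and is never Hurwitz. The printed argument therefore does not cover this plant, while the proof above does.

## 5. EXAMPLE

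Take the family of plants used in the source:

$$(p^4+q_3p^3+q_2p^2+q_1p+q_0)z=u+f,$$

$$-1\le q_3\le0.1,\quad |q_2|\le2,\quad |q_1|\le3,\quad |q_0|\le1,\quad |f|\le1.$$

To keep the arithmetic simple, choose $D=(p+1)^3$. Then $a=1$ and

$$H=\frac{(q_3-3)p^3+(q_2-3)p^2+(q_1-1)p+q_0}{(p+1)^3}.$$

Since $\|p^i/(p+1)^3\|\le2^i$ for $0\le i\le3$, we obtain

$$c_1\le4\cdot8+5\cdot4+4\cdot2+1=61,\qquad c_2\le2(1+6+12+8)=54,\qquad c_3=1.$$

Let $\alpha=250$, $r=5$, $\sigma_j=1$, $\mu=3\cdot10^{-6}$ and $h=2\cdot10^{-6}$. Then $\tau=1.8\cdot10^{-5}$ and $\rho\le0.244+0.243<1/2$. By (7), every plant of the family satisfies

$$|z|_*\le0.008+3|\Phi w|_*.$$

For $w=\sin\omega t$ with $\omega\ge10^6$, estimate (10) gives $|\Phi w|_*\le10^{-5/2}$, and so $|z|_*<0.018$.

These values are certified by hand for the whole family, but they are conservative. The simulations in the source use another $D$, a much smaller gain and much larger $h$ and $\mu$.

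## 6. CONCLUSION

Division by $kRD$ turns the closed loop into a first-order equation with two perturbations. The uncertain plant contributes a gain of at most $c_1/\alpha$. The filter and the finite differences act through averages and together contribute at most $c_2\alpha\tau$. For a compact family of minimum-phase plants with fixed relative degree and positive high-frequency gain, a large $\alpha$ and then a small $\tau$ make the sum as small as desired. This yields the theorem of Furtat and Nekhoroshikh for bounded disturbances and noises, with any accuracy above the level of the filtered noise.
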